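# CONVERGENCE OF THE KIEFER-WOLFOWITZ MIRROR ALGORITHM; A PROOF WITHOUT MARTINGALE LIMIT THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Cénac, Maume-Deschamps and Prieur for the mirror algorithm driven by finite differences. The cumulative optimality gap is non decreasing, so a bound in expectation on its excess over a deterministic sequence controls the whole trajectory. No martingale limit theorem and no maximal inequality is used. The proof needs only moments of order 2, and it gives an almost sure rate.

*Key words and phrases.* Stochastic algorithms, dual averaging, finite differences, almost sure convergence, optimal allocation.

## 1. Introduction

An insurer holding a capital $u$ has to share it between $d$ lines of business. In [2], Cénac, Maume-Deschamps and Prieur choose the shares by minimizing a risk indicator

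$$I(x)=\mathbb E\big(\mathcal I(x,\mathcal Y)\big)$$

over a compact convex set $C$ of allocations. Here $\mathcal Y$ describes the gains of the lines and $\mathcal I$ is a cost of insolvency. Since only values of $\mathcal I$ can be simulated, they run a mirror algorithm on finite differences. Their main result [2, Theorem 4.1] states that the averaged iterates tend to the minimizer in $L^1$ under a moment condition of order 2, and almost surely under a moment condition of order $p>2$.

The proof in [2] starts from a pathwise inequality, derived from the smoothness of a Legendre-Fenchel transform as in Tauvel [10]. The approximate gradient is split into three parts and its squared norm is expanded. The resulting terms are treated by the convergence theorem for square integrable martingales and by two applications of Chow's lemma.

The shortest route that we know in the later literature is that of Mertikopoulos and Zhou [7] for dual averaging in games; see also Bravo, Leslie and Mertikopoulos [1] for biased gradient estimates. Second moments already suffice there. The linear error is treated by the strong law for martingales, and the quadratic error by Doob's convergence theorem.

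We show that no limit theorem for the noise is needed. The cumulative gap

$$T_N=\sum_{i=1}^N\gamma_i\big(I(\chi_{i-1})-I(x^\star)\big),\tag{1.1}$$

where $\chi_i$ are the iterates, $\gamma_i$ the steps and $x^\star$ the minimizer, is non decreasing. The usual estimates in mean bound $\mathbb E(T_N-b_N)^+$ uniformly in $N$, for an explicit deterministic sequence $b_N$. Monotonicity then gives $T_N=O(b_N)$ almost surely, in a few lines (Lemma 3.4). This removes the martingale theorems, together with the maximal or upcrossing inequalities on which they rest. One estimate yields both modes of convergence, and no result from the references is assumed.

The ingredients have a history. The recursion is the dual averaging method of Nesterov [8]; see also Juditsky, Nazin, Tsybakov and Vayatis [4]. Lemma 3.2 is its known regret bound, proved by the "follow the regularized leader" argument (see [6, 9]). Lemma 3.3 contains the classical estimates for the differences of Kiefer and Wolfowitz [5]. The idea of replacing maximal inequalities by monotonicity along geometric scales comes from Etemadi's proof of the strong law [3]. A related passage from rates in mean to almost sure rates, by blocks and under a supermartingale hypothesis, is [11, Lemma 5]. Our contribution is the reduction of the theorem to Lemma 3.4.

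Section 2 recalls the algorithm. Section 3 contains the theorem and its proof. Section 4 specializes the result to the usual gains and to risk indicators.

## 2. The stochastic mirror algorithm

### 2.1. The auxiliary function.

Write $\|x\|=\sum_k|x_k|$ and $\|\xi\|_\star=\max_k|\xi_k|$. Let $C\subset\mathbb R^d$ be compact and convex, with diameter $D$. Let $V:C\to[0,\infty)$ be $\alpha$-convex for some $\alpha>0$, that is,

$$V(\lambda x+(1-\lambda)y)\le\lambda V(x)+(1-\lambda)V(y)-\frac\alpha2\lambda(1-\lambda)\|x-y\|^2$$

for $x,y\in C$ and $\lambda\in[0,1]$. The auxiliary function of [2], an $\alpha$-convex function minus one of its tangents, is of this kind. For $\beta>0$ put

$$W_\beta(\xi)=\sup_{x\in C}\{\langle\xi,x\rangle-\beta V(x)\}.$$

Replacing $V$ by its lower semicontinuous envelope changes neither $W_\beta$ nor the above properties, so we may assume that the supremum is attained. A maximizer $x$ satisfies $W_\beta(\xi')\ge W_\beta(\xi)+\langle\xi'-\xi,x\rangle$ for all $\xi'$. Hence the gradient which defines the algorithm is

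$$\nabla W_\beta(\xi)=\operatorname*{argmin}_{x\in C}\{\beta V(x)-\langle\xi,x\rangle\}.\tag{2.1}$$

We use nothing else about $W_\beta$.

### 2.2. Finite differences.

Let $\mathcal I$ be measurable, with $I(x)=\mathbb E(\mathcal I(x,\mathcal Y))$, and let $e_1,\dots,e_d$ be the canonical basis. For $c>0$, the vector $\Psi_c(x,y)$ has coordinates

$$\Psi^k_c(x,y)=\frac{\mathcal I(x+ce_k,y)-\mathcal I(x-ce_k,y)}{2c}.$$

Let $\chi_0$ be any random point of $C$. Let $\mathcal Y_1,\mathcal Y_2,\dots$ be independent copies of $\mathcal Y$, independent of $\chi_0$, and set $\mathcal F_i=\sigma(\chi_0,\mathcal Y_1,\dots,\mathcal Y_i)$. Fix sequences $(\beta_i)$, $(\gamma_i)$, $(c_i)$ of positive numbers, and write $\Gamma_N=\sum_{i=1}^N\gamma_i$.

**Algorithm** ([2, Algorithm 2]).

*Initialization:* $\xi_0=0$ and $\chi_0\in C$.

*Update:* for $i=1,\dots,N$,

$$h_i=\gamma_i\Psi_{c_i}(\chi_{i-1},\mathcal Y_i),\qquad \xi_i=\xi_{i-1}-h_i,\qquad\chi_i=\nabla W_{\beta_i}(\xi_i).$$

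*Output:* $S_N=\Gamma_N^{-1}\sum_{i=1}^N\gamma_i\chi_{i-1}$.

## 3. Convergence of the estimator

**Assumption 1.** The function $I$ is $C^2$ on $\mathbb R^d$. Its restriction to $C$ is convex and has exactly one minimizer $x^\star$.

**Assumption 2.** For some $\sigma\ge0$, we have $\mathbb E(\mathcal I(v,\mathcal Y)^2)\le\sigma^2$ at all the points $v=x\pm c_ie_k$ with $x\in C$, $i\ge1$ and $1\le k\le d$.

*Remark* 1. In [2], convexity and the moment bound are imposed on the whole of $\mathbb R^d$, which implies the assumptions above. Taken literally, those global conditions make $I$ a bounded convex function on $\mathbb R^d$, hence a constant. We therefore require the moment bound only where the algorithm may evaluate $\mathcal I$. This is a bounded set when $(c_i)$ is bounded.

In the following statement, the conditions are numbered as in [2].

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, that $(\beta_i)_{i\ge0}$ is non decreasing, and that*

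- (i) $\beta_N/\Gamma_N\to0$,
- (ii) $\Gamma_N^{-1}\sum_{i=1}^N\gamma_ic_i\to0$,
- (iv) $\sum_{i\ge1}(\gamma_i/c_i)^2<\infty$.

*Then $S_N\to x^\star$ almost surely and in $L^1$. Moreover, there is an integrable random variable $Z$ such that, almost surely, for all $N\ge1$,*

$$0\le I(S_N)-I(x^\star)\le\frac{Z}{\Gamma_N}\Big(\beta_N+\sum_{i=1}^N\gamma_ic_i\Big).\tag{3.1}$$

*Remark* 2. This contains [2, Theorem 4.1]. That theorem also assumes

- (iii) $\Gamma_N^{-1}\sum_{i=1}^N\gamma_i^2/(c_i^2\beta_{i-1})\to0$

and, for the almost sure convergence, a moment of order $p>2$.

Put $\ell_i=\langle h_i,\chi_{i-1}-x^\star\rangle$. We first bound the sum of the $\ell_i$ from above, then their conditional means from below.

**Lemma 3.2.** *If $(\beta_i)$ is non decreasing, then for all $N\ge1$,*

$$\sum_{i=1}^N\ell_i\le\beta_NV(x^\star)+Q_N,\qquad\text{where}\quad Q_N=D\|h_1\|_\star+\sum_{i=2}^N\frac{\|h_i\|_\star^2}{\alpha\beta_{i-1}}.$$

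*Proof.* By (2.1), for $i\ge1$ the point $\chi_i$ minimizes on $C$ the $\alpha\beta_i$-convex function

$$F_i(x)=\beta_iV(x)+\langle h_1+\dots+h_i,\,x-x^\star\rangle.$$

Let $m_i=F_i(\chi_i)$. Fix $i\ge2$ and put $t=\|\chi_i-\chi_{i-1}\|$. We have

$$m_{i-1}\le F_{i-1}\Big(\frac{\chi_{i-1}+\chi_i}2\Big)\le\frac{m_{i-1}+F_{i-1}(\chi_i)}2-\frac{\alpha\beta_{i-1}}8t^2,$$

so $F_{i-1}(\chi_i)\ge m_{i-1}+\alpha\beta_{i-1}t^2/4$. Since $\beta_iV\ge\beta_{i-1}V$,

$$\begin{aligned}
m_i&\ge F_{i-1}(\chi_i)+\langle h_i,\chi_i-x^\star\rangle\\
&\ge m_{i-1}+\ell_i+\frac{\alpha\beta_{i-1}}4t^2-t\|h_i\|_\star
\ \ge\ m_{i-1}+\ell_i-\frac{\|h_i\|_\star^2}{\alpha\beta_{i-1}}.
\end{aligned}$$

Sum over $i=2,\dots,N$, and use $m_1\ge\langle h_1,\chi_1-x^\star\rangle\ge\ell_1-D\|h_1\|_\star$ and $m_N\le F_N(x^\star)=\beta_NV(x^\star)$. □

**Lemma 3.3.** *Under Assumptions 1 and 2, there is a constant $\kappa\ge0$ such that for all $i\ge1$,*

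$$\mathbb E\|h_i\|_\star^2\le d\sigma^2\frac{\gamma_i^2}{c_i^2}\qquad\text{and}\qquad\mathbb E(\ell_i\mid\mathcal F_{i-1})\ge\gamma_i\big(I(\chi_{i-1})-I(x^\star)\big)-\kappa D\gamma_ic_i.$$

*Proof.* Since $\mathcal Y_i$ is independent of $\mathcal F_{i-1}$, we may condition on $\mathcal F_{i-1}$ and treat $x=\chi_{i-1}$ as fixed. Each coordinate of $\Psi_{c_i}(x,\mathcal Y)$ has second moment at most $\sigma^2/c_i^2$, which gives the first bound.

Next, the vector $\psi=\mathbb E\Psi_{c_i}(x,\mathcal Y)$ satisfies $\|\psi-\nabla I(x)\|_\star\le\kappa c_i$, with $\kappa$ independent of $x$ and $i$. Indeed, if $c_i\le1$, then $\psi_k=\partial_kI(x+\theta_k e_k)$ for some $|\theta_k|\le c_i$, and $\partial_k^2I$ is bounded within distance 1 of $C$. If $c_i>1$, then $\|\psi\|_\star\le\sigma$, and $\nabla I$ is bounded on $C$. The second bound now follows from the convexity inequality $\langle\nabla I(x),x-x^\star\rangle\ge I(x)-I(x^\star)$. □

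The next lemma takes the place of the martingale theorems. It involves no filtration.

**Lemma 3.4.** *Let $T_1\le T_2\le\cdots$ be random variables and let $b_N\ge1$ be numbers such that $\mathbb E(T_N-b_N)^+\le K<\infty$ for all $N$. Then there is a random variable $Z_0\ge0$ with $\mathbb EZ_0\le2+2K$ such that $T_N\le Z_0b_N$ for all $N$.*

*Proof.* For $k\ge1$ let

$$U_k=\sup\{(T_N-2^k)^+:\ b_N\le2^k\},\qquad\sup\emptyset=0.$$

The variables in this supremum increase with $N$ and have mean at most $K$, so $\mathbb EU_k\le K$ by monotone convergence. Thus $Z_0=2+\sum_{k\ge1}2^{1-k}U_k$ has mean at most $2+2K$. Given $N$, choose $k\ge1$ with $2^{k-1}\le b_N\le2^k$. Then $T_N\le2^k+U_k\le2^{k-1}Z_0\le b_NZ_0$. □

*Proof of Theorem 3.1.* Let $T_N$ be the non decreasing sequence (1.1), and put

$$b_N=1+\beta_NV(x^\star)+\kappa D\sum_{i=1}^N\gamma_ic_i,\qquad M_N=\sum_{i=1}^N\big(\mathbb E(\ell_i\mid\mathcal F_{i-1})-\ell_i\big).$$

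Lemmas 3.2 and 3.3 give

$$T_N-b_N\le Q_N+M_N.\tag{3.2}$$

By Lemma 3.3 and (iv), $s^2=\sum_{i\ge1}\mathbb E\|h_i\|_\star^2$ is finite. The terms of $M_N$ are orthogonal in $L^2$, since each has mean zero given the past. Hence $\mathbb EM_N^2\le\sum_i\mathbb E\ell_i^2\le D^2s^2$, and for all $N$,

$$\mathbb E(T_N-b_N)^+\le\mathbb EQ_N+\mathbb E|M_N|\le2Ds+\frac{s^2}{\alpha\beta_0}.$$

By the convexity of $I$ and Lemma 3.4,

$$0\le I(S_N)-I(x^\star)\le\frac{T_N}{\Gamma_N}\le Z_0\frac{b_N}{\Gamma_N}.$$

As $1\le\beta_N/\beta_0$, this proves (3.1) with $Z=(\beta_0^{-1}+V(x^\star)+\kappa D)Z_0$.

By (i) and (ii), $I(S_N)\to I(x^\star)$ almost surely. On this event, every limit point of $(S_N)$ in the compact set $C$ minimizes $I$, so $S_N\to x^\star$. Since $\|S_N-x^\star\|\le D$, the convergence also holds in $L^1$. □

*Remark* 3. It is observed in [2, Remark 6] that (i), (ii) and (iii) give convergence in mean without (iv). This too follows from (3.2), which does not use (iv). Taking expectations gives $\mathbb ET_N\le b_N+\mathbb EQ_N=o(\Gamma_N)$, so $I(S_N)\to I(x^\star)$ in $L^1$.

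## 4. Application to usual gains and to risk indicators

### 4.1. Polynomial gains.

Take $\beta_i=1$, $\gamma_i=i^{-a}$ and $c_i=i^{-c}$ with $0<c<a-\frac12<\frac12$, as in [2, Remark 3]. Conditions (i), (ii) and (iv) hold, and (3.1) gives, almost surely and in mean,

$$I(S_N)-I(x^\star)=\begin{cases}O\big(N^{-\min(c,\,1-a)}\big)&\text{if }a+c\ne1,\\ O\big(N^{-c}\ln N\big)&\text{if }a+c=1.\end{cases}$$

Thus a rate, envisaged in [2, Remark 7] under higher moments, is available with moments of order 2.

### 4.2. The insolvency cost.

Let $Y_p^k$ be the cumulative gain of line $k$ at time $p$, and let $g_k$ be its penalty function. The indicator of [2] corresponds to $C=\{x\in\mathbb R_+^d:\sum_kx_k=u\}$ and

$$\mathcal I(x,\mathcal Y)=\sum_{k=1}^d\sum_{p=1}^ng_k(x_k+Y_p^k)\,\mathbf 1_{\{x_k+Y_p^k<0\}}\,\mathbf 1_{\{\sum_j(x_j+Y_p^j)>0\}}.$$

If $|g_k(t)|\le L|t|$ for $t\le0$, then $|\mathcal I(x,\mathcal Y)|\le L\sum_{k,p}(|x_k|+|Y_p^k|)$. Assumption 2 therefore holds when $(c_i)$ is bounded and the $Y_p^k$ have finite variance. For every such model satisfying Assumption 1, and for gains as in Theorem 3.1, the estimated allocation converges almost surely to the optimal one.

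## References

[1] M. Bravo, D. S. Leslie, P. Mertikopoulos, *Bandit learning in concave N-person games.* arXiv:1810.01925 (2018).

[2] P. Cénac, V. Maume-Deschamps, C. Prieur, *Some multivariate risk indicators; minimization by using a Kiefer-Wolfowitz approach to the mirror stochastic algorithm.* Preprint hal-00484233v1 (2010). Journal version: Statistics & Risk Modeling, **29** (2012). All numbering and comparisons here refer to the preprint.

[3] N. Etemadi, *An elementary proof of the strong law of large numbers.* Z. Wahrsch. Verw. Gebiete, **55** (1981), 119-122.

[4] A. Juditsky, A. Nazin, A. Tsybakov, N. Vayatis, *Recursive aggregation of estimators by the mirror descent algorithm with averaging.* Problems of Information Transmission, **41** (2005), 368-384.

[5] J. Kiefer, J. Wolfowitz, *Stochastic estimation of the maximum of a regression function.* Annals of Mathematical Statistics, **23** (1952), 462-466.

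[6] H. B. McMahan, *A survey of algorithms and analysis for adaptive online learning.* arXiv:1403.3465.

[7] P. Mertikopoulos, Z. Zhou, *Learning in games with continuous action sets and unknown payoff functions.* Mathematical Programming, **173** (2019), 465-507; arXiv:1608.07310.

[8] Yu. Nesterov, *Primal-dual subgradient methods for convex problems.* Mathematical Programming, **120** (2009), 221-259.

[9] F. Orabona, *Online Learning: A Modern Introduction Using Convex Optimization.* arXiv:1912.13213, Chapter 7.

[10] C. Tauvel, *Optimisation stochastique à grande échelle.* PhD Thesis (2008).

[11] Z. Yang, L. Jiang, T. Liu, M.-C. Yue, *An error bound-based convergence analysis framework for a class of randomized algorithms.* arXiv:2603.17438 (2026).
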